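# Co-Occurring Directions for Many Views: A Square-Root Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming approximate matrix multiplication when many row-aligned matrices arrive together and each must be multiplied with $g$ others. For one pair, Luo, Chen, Xie and Ye proved a Ky Fan norm error bound for co-occurring directions (COD) with sketch size $m$, and showed that COD is space optimal for it. Running COD on every pair stores $O(mg)$ numbers per feature. We determine how far this can be improved. Every algorithm, even a randomized offline one, needs $\Omega(\min\{m\sqrt g,m^2\})$ bits per feature. In high dimension, a new deterministic one-pass algorithm attains the Ky Fan bound on every pair with this many numbers per feature. Moving the bound toward the nuclear norm of the product by any power costs a power of $g$. Finally, when the matrices may share features, the Ky Fan bound requires polynomially more space than the original bound for COD.

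## 1 Introduction

Multi-modal data sets often have more than two modalities. A parallel corpus contains each sentence in many languages, and methods such as multi-set canonical correlation analysis (Kettenring 1971) need the cross-covariance of every pair. When the rows arrive as a stream and the features are numerous, these products have to be sketched.

Approximate matrix multiplication (AMM) for two matrices $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$ is well understood. Frequent directions (FD) handles the case $X=Y$ (Liberty 2013; Ghashami et al. 2016). Mroueh, Marcheret, and Goel (2017) extended it to co-occurring directions (COD), whose estimate $\widehat M$ has spectral error at most $\|X\|_F\|Y\|_F/m$. Luo et al. (2021) sharpened this to

$$
\|X^\top Y-\widehat M\|_2\le \frac{\|X\|_F\|Y\|_F-\|X^\top Y\|_{(k)}}{m-k}\qquad\text{for all }0\le k<m, \tag{1}
$$

where $\|\cdot\|_{(k)}$ is the Ky Fan $k$-norm. They also proved that the $O(m(d_x+d_y))$ space of COD is optimal for (1). Extensions to sparse inputs (Luo et al. 2021; Wan and Zhang 2020) and sliding windows (Xian et al. 2025; Yao, Chen, and Chen 2025) likewise concern one pair. However, the experiments of Luo et al. include two corpora in three languages, and each language pair is sketched separately. This raises the question of whether COD remains optimal when the pairs have matrices in common.

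We consider $r$ *views* $X_i\in\mathbb R^{n\times d_i}$, with $d=\sum_i d_i$ features in total, and a $g$-regular graph on them. At time $t$ the algorithm receives the $t$-th row of every view. At the end it must estimate $X_i^\top X_j$ for every edge, with the guarantee (1) for that pair. The case $g=r-1$ asks for all pairs.

Three existing methods apply. Separate copies of COD use $O(mgd)$ space. FD on the concatenated views (Ye, Luo, and Zhang 2016) gives the case $k=0$ of (1) in $O(mrd)$ space, if the views have equal norms. Random projection gives the case $k=0$ in $O(m^2d\log r)$ space (Cohen, Nelson, and Woodruff 2016). Daliri et al. (2025) also sketch many pairwise products, for Frobenius error and with $O(m^2)$ rows. On the other side, the lower bound of Luo et al., applied along a matching, gives no more than $\Omega(md)$. For single vectors, tight bounds are due to Larsen and Nelson (2017) and Alon and Klartag (2017).

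In this paper, we show that the answer is

$$
\Theta\big(d\cdot\min\{m\sqrt g,\;m^2\}\big)
$$

when the dimensions are large. The lower bound holds for arbitrary randomized summaries, and already for $k=0$. The upper bound comes from a deterministic one-pass algorithm that satisfies (1) on every edge and needs no knowledge of the norms. Thus, for $g\le m^2$, pairwise COD can be improved by a factor $\sqrt g$ and no further. For all pairs among $m$ views, the earlier methods use order $m^2d$ space, while the optimum is $m^{3/2}d$.

We also show that (1) is at the limit of what this space allows. Replacing $\|X\|_F\|Y\|_F$ by $(\|X\|_F\|Y\|_F)^{1-\theta}\|X^\top Y\|_*^{\theta}$ raises the lower bound to $\Omega(mg^{(1+\theta)/2}d)$. If the views may share features, the original COD bound still admits a square-root saving, but (1) needs $\Omega(mrd)$ space. So the sharper analysis, which is free for disjoint views, has a polynomial cost for overlapping ones.

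As in Luo et al. (2021), lower bounds count bits and upper bounds count real numbers in exact arithmetic. Bounds are said to match in this sense, that is, up to the word size.

Section 2 collects notation and tools. Section 3 proves the lower bound and Section 4 gives the matching algorithm. Section 5 treats overlapping views, and Section 6 concludes. The proofs of three auxiliary lemmas are in the appendix.

## 2 Notations and Preliminaries

### 2.1 Notations

The singular values of a matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros. We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and set

$$
\|A\|_{(k)}=\sum_{l\le k}\sigma_l(A),\qquad \tau_k(A)=\sum_{l>k}\sigma_l^2(A).
$$

A *contraction* is a matrix of spectral norm at most one. The pseudo-inverse of $A$ is $A^\dagger$, its restriction to a column set $J$ is $A_J$, and $[A;B]$ denotes vertical stacking. A matrix may have no rows. We often use $\|A^\top B\|_*\le\|A\|_F\|B\|_F$.

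Let $x_i^{(t)}$ be the $t$-th row of $X_i$. For two views, define

$$
L_{ij}=\|X_i\|_F\|X_j\|_F,\qquad W_{ij}=\sum_{t=1}^n\|x_i^{(t)}\|_2\|x_j^{(t)}\|_2,\qquad R_{ij}(k)=L_{ij}-\|X_i^\top X_j\|_{(k)}.
$$

Then $\|X_i^\top X_j\|_*\le W_{ij}\le L_{ij}$, and the right-hand side of (1) is $R_{ij}(k)/(m-k)$.

### 2.2 Frequent Directions as a Filter

We need the rows that FD discards as well as those it keeps. Algorithm 1 writes one shrinking step in this form: $SA$ is kept and $TA$ is discarded.

> **Algorithm 1: Split$(A,b)$**
>
> 1. **Input:** a matrix $A$ with $p\ge b$ rows.
> 2. Compute $AA^\top=U\,\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)\,U^\top$ with $U$ orthogonal and $\sigma_l=\sigma_l(A)$.
> 3. Set $\gamma_l\gets1-\sigma_b^2/\sigma_l^2$ if $\sigma_l>\sigma_b$, and $\gamma_l\gets0$ otherwise.
> 4. $S\gets$ the first $b-1$ rows of $\mathrm{diag}(\sqrt{\gamma_l})\,U^\top$.
> 5. $T\gets\mathrm{diag}(\sqrt{1-\gamma_l})\,U^\top$.
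> 6. **Output:** $S$ and $T$.

**Lemma 1.** *The output of Algorithm 1 satisfies*

1. $S^\top S+T^\top T=I_p$;
2. $\|TA\|_2^2\le\|TA\|_F^2/b$;
3. $S^\top SA=AC$ *for a symmetric contraction $C$.*

A *filter of size $b$ steered by the columns $J$* stores a matrix $F$ with $b-1$ rows, initially zero. On receiving a nonempty block of rows $Z'$, it forms $\bar F=[F;Z']$ and computes $(S,T)=\mathrm{Split}(\bar F_J,b)$. It then sets $F\gets S\bar F$ and emits $T\bar F$. In other words, it runs FD on the columns $J$ and applies the same row operations to the other columns. The usual analysis of FD (Ghashami and Phillips 2014; Ghashami et al. 2016) gives the following.

**Lemma 2.** *Let $Z$ and $O$ be the stacks of all blocks received and emitted by a filter, and let $F$ be its final state. Then for every $0\le k<b$,*

$$
Z^\top Z=F^\top F+O^\top O,\qquad \|O_J\|_2^2\le\frac{\|O_J\|_F^2}{b}\le\frac{\tau_k(Z_J)}{b-k}.
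$$

### 2.3 Known Guarantees for AMM

COD with sketch size $m$ satisfies (1). Its error is also at most $W_{ij}/m$. This is the estimate reached just before the last Cauchy–Schwarz step in the proof of Lemma 3 of Luo et al. (2021).

In Section 5 we use the following result on random projection.

**Lemma 3** (Cohen, Nelson, and Woodruff 2016, Theorem 1 for subgaussian maps). *Let $a\ge1$ be an integer and $\eta,\zeta\in(0,1/2)$. There is $t=O((a+\log(1/\zeta))/\eta^2)$ with the following property. If $\Pi$ has $t$ rows and independent $\mathcal N(0,1/t)$ entries, then for any fixed $A$ and $B$, with probability at least $1-\zeta$,*

$$
\|A^\top\Pi^\top\Pi B-A^\top B\|_2\le\eta\sqrt{\Big(\|A\|_2^2+\tfrac1a\|A\|_F^2\Big)\Big(\|B\|_2^2+\tfrac1a\|B\|_F^2\Big)}.
$$

## 3 Space Lower Bounds Analysis

An *$s$-bit summary* maps the whole input and a random seed to a message in $\{0,1\}^s$. A decoder receives the message, the seed and one pair of views, and returns a matrix of any rank. The summary *achieves* an error bound if, for every input and every required pair, the bound holds with probability at least $2/3$. The final memory state of a streaming algorithm is such a summary, however many passes it makes.

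We start from a standard packing and decoding lemma.

**Lemma 4.** *For all integers $a,p\ge1$ there is a finite set $\mathcal C_{a,p}\subset\mathbb R^{a\times p}$ with the following properties.*

1. *Every row of every member has unit norm, and distinct members are at spectral distance greater than $1$.*
2. *Let $Y_\nu\in\mathcal C_{a,p_\nu}$ be independent and uniform. Suppose each $Y_\nu$ can be estimated within spectral error $1/2$, with probability at least $2/3$, from one $s$-bit message and an independent seed. Then $s\ge\frac a{70}\sum_\nu p_\nu$.*

The hard instance of Luo et al. fixes one matrix to be $[I,0]$ and hides information in the other. We give different neighbors of a view identity blocks in different rows, so that each reads a different part of it. Fixed test vectors play a similar role in Larsen and Nelson (2017) and Alon and Klartag (2017). A view with $q$ blocks holds $q$ times as much information as one block, while its Frobenius norm grows only by $\sqrt q$.

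**Theorem 1.** *Let the graph have minimum degree at least $g\ge1$. Let $u,v\ge2$ be real, and suppose $d_i\ge\min\{u,v/\sqrt g\}$ for all $i$. Any summary that achieves error*

$$
\max\Big\{\frac{W_{ij}}u,\;\frac{L_{ij}}v\Big\}
$$

*on the edges has $\Omega\big(d\cdot\min\{ug,\;v\sqrt g,\;v^2\}\big)$ bits.*

*Proof.* Set

$$
q=\min\{g,\lfloor v^2/4\rfloor\},\qquad a=\Big\lfloor\tfrac12\min\{u,\,v/\sqrt q\}\Big\rfloor .
$$

Both are positive integers. If $q=g$, then $a\le d_i$ for all $i$ and $aq\ge\frac14\min\{ug,v\sqrt g\}$. Otherwise $q\ge v^2/8$, so $a=1$ and $aq\ge v^2/8$. It therefore suffices to prove $s=\Omega(aqd)$.

Independently for each view, make it a *hub* with probability $1/2$, and otherwise give it a uniform color from $\{1,\dots,q\}$. Let $\mathcal P$ be the set of pairs $(i,c)$ such that $i$ is a hub with a neighbor of color $c$. Since $q\le g$,

$$
\Pr[(i,c)\in\mathcal P]\ge\tfrac12\Big(1-\big(1-\tfrac1{2q}\big)^g\Big)\ge\tfrac12\big(1-e^{-1/2}\big)>\tfrac16 .
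$$

Fix a labeling for which $\sum_{(i,c)\in\mathcal P}d_i\ge qd/6$.

The input has $q$ blocks of $a$ rows. A view of color $c$ equals $[I_a,0]$ in block $c$ and is zero elsewhere. For $(i,c)\in\mathcal P$, block $c$ of hub $i$ is an independent uniform matrix $Y_{ic}\in\mathcal C_{a,d_i}$. All other blocks of hubs are zero.

Take $(i,c)\in\mathcal P$ and a neighbor $j$ of $i$ with color $c$. Then

$$
X_i^\top X_j=[Y_{ic}^\top,0],\qquad W_{ij}=a\le\frac u2,\qquad L_{ij}\le\sqrt{aq}\cdot\sqrt a\le\frac v2 .
$$

Querying this edge estimates $Y_{ic}$ within error $1/2$ with probability at least $2/3$. Lemma 4 gives $s\ge aqd/420$. ∎

**Corollary 1.** *Let the graph be $g$-regular, let $m\ge2$, and let $d_i\ge m$ for all $i$.*

1. *Achieving error $L_{ij}/m$, and hence achieving (1), requires $\Omega(d\min\{m\sqrt g,m^2\})$ bits.*
2. *Achieving error $W_{ij}/m$ requires $\Omega(mgd)$ bits.*
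3. *If $g\le m^2/4$ and $\theta\in[0,1]$, achieving error $W_{ij}^\theta L_{ij}^{1-\theta}/m$ requires $\Omega(mg^{(1+\theta)/2}d)$ bits.*

*Parts 2 and 3 also hold with $\|X_i^\top X_j\|_*$ in place of $W_{ij}$.*

*Proof.* For part 1, take $u=v=m$ in Theorem 1. For part 2, take $u=m$ and $v=m\sqrt g$. For part 3, take $u=mg^{-(1-\theta)/2}\ge2$ and $v=u\sqrt g$. Then $u^\theta v^{1-\theta}=m$, so the error is at most $\max\{W_{ij}/u,L_{ij}/v\}$, and the minimum in Theorem 1 equals $ug$. The last claim follows from $\|X_i^\top X_j\|_*\le W_{ij}$. ∎

By part 2, separate copies of COD are optimal for the bound $W_{ij}/m$. Any saving must therefore exploit the relaxation from $W_{ij}$ to $L_{ij}$. The next section does so while keeping the Ky Fan term.

## 4 Multi-View Co-Occurring Directions

In this section the graph has maximum degree at most $g$, where $g\ge1$. For an integer $m\ge1$, set

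$$
\rho=\min\{\sqrt g,m\},\qquad b=\lceil64m\rho\rceil,\qquad a=\lceil m/\rho\rceil,\qquad \ell=4m .
$$

These parameters satisfy

$$
b\ge64m,\qquad ab\ge64m^2,\qquad (a-1)g\le m\rho. \tag{2}
$$

For the last inequality, note that $a-1\le m/\sqrt g$ if $g\le m^2$, and $a=1$ otherwise.

### 4.1 The Algorithm

Multi-view co-occurring directions (MCOD) is given in Algorithm 2. It keeps three kinds of objects.

- Each view $i$ has one large FD sketch $A_i$ of size $b$, shared by all its edges.
- Each edge has a *core* $K_{ij}=K_{ji}^\top\in\mathbb R^{d_i\times d_j}$. It is stored in bases of the row spaces of $A_i$ and $A_j$, so its cost does not depend on the dimensions.
- Each orientation $(i,j)$ of an edge has a small filter of size $a$. Its state is $[G_{ij},H_{ij}]$, where the two parts have $d_i$ and $d_j$ columns. It is steered by the second part.

When $A_i$ shrinks, the corresponding piece of each adjacent core is moved to a small filter. The large sketch makes one factor of this piece small in spectral norm, by a factor $\sqrt b$. The filter gains $\sqrt a$ on the other factor. Accuracy therefore requires $ab\approx m^2$, while the space per feature is about $b+ga$. Balancing these two terms gives $m\sqrt g$.

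> **Algorithm 2: Multi-View Co-Occurring Directions (MCOD)**
>
> 1. **Input:** views $X_1,\dots,X_r$, the graph, and $m$.
> 2. Set all $A_i\in\mathbb R^{(b-1)\times d_i}$, all cores and all filters to zero.
> 3. **for** each batch $X_1',\dots,X_r'$ of $b$ rows (the last may be shorter)
> 4. &emsp; For all $i$: $\bar A_i\gets[A_i;X_i']$ and $(S_i,T_i)\gets\mathrm{Split}(\bar A_i,b)$.
> 5. &emsp; **for** each edge $\{i,j\}$
> 6. &emsp;&emsp; $K_{ij}\gets K_{ij}+X_i'^\top X_j'$.
> 7. &emsp;&emsp; Call Transfer$(i,j)$, then Transfer$(j,i)$.
> 8. &emsp;&emsp; $\delta\gets\sigma_\ell(K_{ij})$. Replace each singular value $\sigma$ of $K_{ij}$ by $\max\{\sigma-\delta,0\}$.
> 9. &emsp; For all $i$: $A_i\gets S_i\bar A_i$.
> 10. **Output:** $\widehat M_{ij}=K_{ij}+G_{ij}^\top H_{ij}+H_{ji}^\top G_{ji}$ for each edge, in factored form.
>
> **Transfer$(i,j)$**
>
> 1. $B\gets(\bar A_i^\top)^\dagger K_{ij}$.
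> 2. $K_{ij}\gets(S_i\bar A_i)^\top(S_iB)$.
> 3. Feed the block $[T_i\bar A_i,\;T_iB]$ to the filter of $(i,j)$, and drop what it emits.

### 4.2 Analysis of Error Bound

Fix an edge $\{i,j\}$. Let $[D_i,N_{ij}]$ be the stack of all blocks fed to the filter of $(i,j)$, and define $[D_j,N_{ji}]$ in the same way. Thus $D_i$ consists of the rows discarded by the FD sketch of view $i$. Let $E$ be the sum of the matrices subtracted from $K_{ij}$ in line 8. All errors will be charged to the single quantity

$$
\Lambda=L_{ij}-\|K_{ij}\|_*,
$$

evaluated at the end of the stream.

The next lemma is the key step. It shows that the two views can shrink independently without disturbing each other's accounting.

**Lemma 5.** *At the end of Algorithm 2, the following hold.*

1. *There is a matrix $B$ with $K_{ij}=A_i^\top B$ and $\|B\|_F^2+\|N_{ij}\|_F^2\le\|X_j\|_F^2$. The same holds with $i$ and $j$ exchanged.*
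2. $X_i^\top X_j=K_{ij}+D_i^\top N_{ij}+N_{ji}^\top D_j+E$.
3. $\|E\|_2\le\Lambda/\ell$.

*Proof.* Within a batch, define the *current sketch* of view $i$ as follows. It is $A_i$ before line 6 is executed for our edge, then $\bar A_i$ until Transfer$(i,j)$, and $S_i\bar A_i$ afterwards. We prove by induction that part 1 holds after every operation, in both orientations, for the current sketches and the rows inserted so far. It holds initially with $B=0$.

First consider what Transfer$(i,j)$ does under the induction hypothesis. The equation $K_{ij}=\bar A_i^\top B$ is solvable, so the computed $B$ is its solution of least Frobenius norm. Lemma 1 gives

$$
K_{ij}^{\rm old}=K_{ij}^{\rm new}+(T_i\bar A_i)^\top(T_iB),\qquad K_{ij}^{\rm new}=(S_i^\top S_i\bar A_i)^\top B=C_iK_{ij}^{\rm old}, \tag{3}
$$

where $C_i$ is a symmetric contraction. By symmetry, Transfer$(j,i)$ replaces $K_{ij}$ by $K_{ij}C_j$.

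We now check each operation for the orientation $(i,j)$. The other orientation is symmetric.

- *Line 6.* Replace $B$ by $[B;X_j']$. Both sides of the inequality increase by $\|X_j'\|_F^2$.
- *Transfer$(i,j)$.* Pass to the solution $B$ of least norm, and then replace it by $S_iB$. The block $T_iB$ is appended to $N_{ij}$, and $\|S_iB\|_F^2+\|T_iB\|_F^2=\|B\|_F^2$.
- *Transfer$(j,i)$.* Replace $B$ by $BC_j$, which does not increase its norm.
- *Line 8.* Reducing singular values is a multiplication by a contraction, which may be placed on either side. Place it on the right, and multiply $B$ by it.

This proves part 1. Part 2 follows by summing the changes to $K_{ij}$, using the first identity in (3).

For part 3, we follow the nuclear norm as Mroueh, Marcheret, and Goel (2017) do. Line 6 increases $\|K_{ij}\|_*$ by at most $\|X_i'\|_F\|X_j'\|_F$, and these terms sum to at most $L_{ij}$ by Cauchy–Schwarz. By (3), transfers do not increase it. Line 8 decreases it by at least $\ell\delta$, and subtracts a matrix of spectral norm at most $\delta$. Hence $\|E\|_2\le\sum\delta\le\Lambda/\ell$. ∎

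**Lemma 6.** *We have*

$$
\|D_i^\top N_{ij}\|_F\le\frac{\Lambda}{\sqrt b}\qquad\text{and}\qquad\|D_i^\top N_{ij}-G_{ij}^\top H_{ij}\|_2\le\frac{\Lambda}{\sqrt{ab}},
$$

*and the same bounds hold with $i$ and $j$ exchanged.*

*Proof.* The matrix $A_i$ is the state of a filter of size $b$, steered by all columns, which receives $X_i$ and emits $D_i$. By Lemma 2,

$$
\|A_i\|_F^2+\|D_i\|_F^2=\|X_i\|_F^2,\qquad\|D_i\|_2\le\|D_i\|_F/\sqrt b .
$$

Take $B$ from Lemma 5. By Cauchy–Schwarz,

$$
\|A_i\|_F\|B\|_F+\|D_i\|_F\|N_{ij}\|_F\le\|X_i\|_F\|X_j\|_F=L_{ij}.
$$

The first term is at least $\|A_i^\top B\|_*=\|K_{ij}\|_*$. Therefore $\|D_i\|_F\|N_{ij}\|_F\le\Lambda$, and

$$
\|D_i\|_2\|N_{ij}\|_F\le\Lambda/\sqrt b. \tag{4}
$$

This implies the first bound.

Let $[D^\circ,N^\circ]$ be the stack of rows emitted by the filter of $(i,j)$. The off-diagonal block of the identity in Lemma 2 gives

$$
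D_i^\top N_{ij}-G_{ij}^\top H_{ij}=D^{\circ\top}N^\circ .
$$

Its diagonal blocks give $\|D^\circ\|_2\le\|D_i\|_2$ and $\|N^\circ\|_F\le\|N_{ij}\|_F$. Since the filter is steered by the second part, $\|N^\circ\|_2\le\|N^\circ\|_F/\sqrt a$. The second bound now follows from (4). ∎

It remains to bound $\Lambda$. We compare Ky Fan norms and solve for $\Lambda$, which adapts the argument of Luo et al. (2021) for a single pair.

**Theorem 2.** *For every edge and every $0\le k<m$, the output of Algorithm 2 satisfies*

$$
\|X_i^\top X_j-\widehat M_{ij}\|_2\le\frac{R_{ij}(m)}m\le\frac{\|X_i\|_F\|X_j\|_F-\|X_i^\top X_j\|_{(k)}}{m-k}.
$$

*Proof.* Lemmas 5 and 6, together with (2), give

$$
\|X_i^\top X_j-\widehat M_{ij}\|_2\le\Big(\frac2{\sqrt{ab}}+\frac1\ell\Big)\Lambda\le\frac{\Lambda}{2m}.
$$

Every matrix $A$ satisfies $\|A\|_{(m)}\le\min\{\|A\|_*,\sqrt m\|A\|_F,m\|A\|_2\}$. Applying this to the four terms in part 2 of Lemma 5, we obtain

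$$
\|X_i^\top X_j\|_{(m)}\le\|K_{ij}\|_*+2\sqrt{\frac mb}\,\Lambda+\frac m\ell\,\Lambda\le(L_{ij}-\Lambda)+\frac\Lambda4+\frac\Lambda4 .
$$

Hence $\Lambda\le2R_{ij}(m)$, which proves the first inequality. The second holds because $0\le R_{ij}(m)\le R_{ij}(k)$. ∎

### 4.3 Complexity Analysis

Between batches, $K_{ij}$ has rank less than $\ell$. By Lemma 5, its columns lie in the row space of $A_i$ and its rows lie in that of $A_j$. We keep one orthonormal basis of each row space. Each core is stored in these bases as two factors of size at most $b\times\ell$.

At the start of a batch, we compute an orthonormal basis $V_i$ of the row space of $\bar A_i$. We also compute the coordinates in it of $\bar A_i$, of the old basis, and of the basis for the next batch. Together with line 4, this takes $O(b^2d_i+b^3)$ time and $O(bd_i+b^2)$ space. All operations on a core then involve only matrices of order $O(b)$. They take $O(b^3)$ time per edge, and their working space is reused between edges.

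The filter of $(i,j)$ needs the inner products between the rows of $[H_{ij};T_iB]$. The rows of $T_iB$ are known in the basis $V_j$, so it suffices to compute $H_{ij}V_j$ and $H_{ij}H_{ij}^\top$. Each of the $a-1$ new rows of the filter is a combination of $O(b)$ stored vectors. One update therefore takes $O((a-1)b(d_i+d_j)+b^3)$ time.

The views use $O(bd+rb^2)$ space, the cores $O(rgb\ell)$, and the filters $O((a-1)gd)$. By (2) and $\rho\le g$, the total space is

$$
O\big(m\rho\,(d+rgm)\big).
$$

The amortized time per row is $O(m\rho d+rgm^2\rho^2)$. Combining the space bound with Corollary 1 gives our main result.

**Corollary 2.** *Let the graph be $g$-regular and let $m\ge2$. Suppose $d_i\ge m$ for all $i$, and the average dimension satisfies $d/r\ge gm$. Then the space needed to achieve (1) on every edge is $\Theta(d\min\{m\sqrt g,m^2\})$, and it is attained deterministically in one pass.*

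## 5 Overlapping Views

Now let the views be $X_i=Z_{J_i}$, where $Z\in\mathbb R^{n\times d}$ is one table and the known column sets $J_1,\dots,J_r$ may overlap. This occurs when several feature selections are evaluated on the same stream. We ask for all pairs. In this setting the rank parameter $k$ has a cost of its own.

### 5.1 The Cost of the Ky Fan Term

Let $r$ be even, $k\ge1$ and $n=rk/2$. Write $I_n=[P_1,\dots,P_{r/2}]$, where each $P_c$ has $k$ columns. Given $h>0$ and a matrix $Y$ with $n$ unit rows, define

$$
X_{2c-1}=[hP_c,\;Y],\qquad X_{2c}=hP_c,\qquad c=1,\dots,r/2. \tag{5}
$$

The product of this pair is $[h^2I_k;\,hY^\top P_c]$, so its Ky Fan $k$-norm is at least $kh^2$. Consequently,

$$
R_{2c-1,2c}(k)\le\sqrt{(kh^2+n)\,kh^2}-kh^2\le n/2. \tag{6}
$$

The permitted error thus stays bounded as $h$ grows, while the block $hY^\top P_c$ is amplified.

**Theorem 3.** *Let $r$ be even, $k\ge1$ and $d\ge2rk$. There are $r$ column sets for which any summary achieving error $R_{ij}(k)$ has $\Omega(rkd)$ bits. In particular, if $m\ge2$ and $d\ge2rm$, achieving (1) can require $\Omega(mrd)$ bits.*

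*Proof.* Give each view $k$ private columns, and let the odd-numbered views share the remaining $p=d-rk\ge d/2$ columns. Use (5) with $h=n$. Place $Y$ on the shared columns, and draw its row blocks $P_c^\top Y$ independently and uniformly from $\mathcal C_{k,p}$.

By (6), the answer for the pair $(2c-1,2c)$, divided by $h$, estimates the $c$-th block within error $1/2$ with probability at least $2/3$. Lemma 4 gives $s\ge rkp/140$. For the last claim, take $k=m-1$. ∎

The same example explains why MCOD treats the rows of each view separately. Row sampling, random projection and FD on the concatenated views all return $X_i^\top QX_j$ for a single matrix $Q$, whose rank is at most the sketch size. No such method can match MCOD, even for disjoint views.

**Proposition 1.** *For even $r$ and $k\ge1$, there are $r$ disjoint views of dimension at most $k+rk/2$ with the following property. Every $Q$ satisfying $\|X_i^\top(I-Q)X_j\|_2\le R_{ij}(k)$ for all $i\ne j$ has rank at least $rk/2$.*

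*Proof.* Use (5) with $h=nr$, and give every odd-numbered view its own copy of $Y=I_n$. The error for the pair $(2c-1,2c)$ contains the block $h(I-Q)P_c$. By (6), $\|(I-Q)P_c\|_2\le1/(2r)$. Summing over $c$ gives $\|I-Q\|_2\le1/4$, so $Q$ has rank $n$. ∎

### 5.2 A Matching Upper Bound

We remove the leading directions of each view with a filter and project the remainder at random. Treating a dominant part separately before randomizing is a familiar idea, used for example in skimmed sketches (Ganguly, Garofalakis, and Rastogi 2004) and in Huang's (2019) variant of FD.

**Theorem 4.** *Let $k\ge0$ and $m\ge1$ be integers, let $\zeta\in(0,1/2)$, and set $\rho=\min\{\sqrt r,m\}$. For any $r$ column sets, there is a one-pass algorithm using*

$$
O\big(d\,(rk+m\rho+\rho^2\log(r/\zeta))\big)
$$

*space which, with probability at least $1-\zeta$, estimates every product $X_i^\top X_j$ within spectral error $R_{ij}(k)/m$.*

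*Proof.* Let $a=\lceil m/\rho\rceil$. Connect $r$ filters of size $2k+a$ in series, with the $i$-th steered by $J_i$, and feed the rows of $Z$ to the first one. Let $O$ be the stack of rows emitted by the last filter. Maintain $\Pi O$, where $\Pi$ is given by Lemma 3 with $\eta=a/(3m)\le1/3$ and failure probability $\zeta/r^2$. Each column of $\Pi$ is drawn when needed and then forgotten.

Let $A$ be the stack of all filter states and $\Pi O$, and output $A_{J_i}^\top A_{J_j}$. By Lemma 2,

$$
Z^\top Z-A^\top A=O^\top O-O^\top\Pi^\top\Pi O .
$$

The Gram matrices of the streams decrease along the series in the semidefinite order. Applying Lemma 2 to the $i$-th filter therefore gives

$$
\|O_{J_i}\|_2^2\le\tau_k(X_i)/a,\qquad\|O_{J_i}\|_F^2\le2\tau_k(X_i).
$$

The matrix $O$ does not depend on $\Pi$. By Lemma 3 and a union bound, with probability at least $1-\zeta$ every pair has error at most

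$$
\frac{3\eta}a\sqrt{\tau_k(X_i)\tau_k(X_j)}=\frac1m\sqrt{\tau_k(X_i)\tau_k(X_j)}.
$$

Let $U$ and $V$ hold the top $\min\{k,d_i,d_j\}$ left and right singular vectors of $X_i^\top X_j$. Then

$$
\|X_i^\top X_j\|_{(k)}\le\|X_iU\|_F\|X_jV\|_F\le\sqrt{\big(\|X_i\|_F^2-\tau_k(X_i)\big)\big(\|X_j\|_F^2-\tau_k(X_j)\big)}.
$$

By Cauchy–Schwarz, the right-hand side is at most $L_{ij}-\sqrt{\tau_k(X_i)\tau_k(X_j)}$. Hence $\sqrt{\tau_k(X_i)\tau_k(X_j)}\le R_{ij}(k)$, which proves the error bound.

The filters hold $r(2k+a-1)\le2rk+m\rho$ rows in total. A block passing through the series has at most one row more than this. The matrix $\Pi O$ has $O(m\rho+\rho^2\log(r/\zeta))$ rows. If these counts exceed $d$, we store $Z^\top Z$ exactly instead. Otherwise the square matrices in Algorithm 1 also fit in the stated space. ∎

Let $r$ be even, $m\ge2$, $k<m$ and $d\ge2rm$. Disjoint views are a special case of overlapping ones, so Corollary 1 and Theorem 3 show that error $R_{ij}(k)/m$ needs $\Omega(d(rk+m\rho))$ bits in the worst case over column sets. For constant $\zeta$, Theorem 4 matches this whenever $\rho\log r\le m$ or $k\ge\log r$. It is always within a factor $O(\log r)$. In particular, when $\sqrt r\log r\le m$, the original COD bound costs $\Theta(m\sqrt r\,d)$, whereas (1) costs $\Theta(mrd)$.

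## 6 Conclusion

COD is space optimal for one product, but separate copies of it are not optimal for many. For high-dimensional views with $g\le m^2$ partners each, the best possible saving is a factor of order $\sqrt g$, and MCOD obtains it while keeping the Ky Fan bound. The saving disappears for the row-wise bound $W_{ij}/m$. For overlapping views, the Ky Fan term itself forces space linear in the number of views.

These results are asymptotic. We have not optimized the constants or run experiments, and we claim no practical gain for a handful of views. We have not determined the optimal space for (1) when $d/r<gm$ or when the degrees are very unequal. A version of MCOD whose running time depends on the number of nonzero entries is also left open.

## A The Proof of Lemma 1

We have $\gamma_l=0$ for $l\ge b$, so the rows omitted from $S$ are zero. Hence $S^\top S=U\,\mathrm{diag}(\gamma_l)\,U^\top$, which gives part 1.

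The squared singular values of $TA$ are $(1-\gamma_l)\sigma_l^2=\min\{\sigma_l^2,\sigma_b^2\}$. The largest $b$ of them are equal, which gives part 2.

For part 3, let $u_l$ be the columns of $U$, and write $A=\sum_{\sigma_l>0}\sigma_lu_lv_l^\top$ with orthonormal $v_l$. Then $C=\sum_{\sigma_l>0}\gamma_lv_lv_l^\top$ is a symmetric contraction, and

$$
AC=\sum_{\sigma_l>0}\gamma_l\sigma_lu_lv_l^\top=S^\top SA. \qquad ∎
$$

## B The Proof of Lemma 2

By part 1 of Lemma 1, each update satisfies

$$
F^\top F+Z'^\top Z'=(S\bar F)^\top(S\bar F)+(T\bar F)^\top(T\bar F).
$$

Summing over the updates proves the identity. By part 2 of Lemma 1, again summing over the updates,

$$
\|O_J\|_2^2\le\sum\|T\bar F_J\|_2^2\le\frac1b\sum\|T\bar F_J\|_F^2=\frac{\|O_J\|_F^2}b .
$$

The identity implies $O_J^\top O_J\preceq Z_J^\top Z_J$, so $\sigma_l(O_J)\le\sigma_l(Z_J)$ for all $l$. Therefore

$$
\|O_J\|_F^2\le k\|O_J\|_2^2+\tau_k(Z_J)\le\frac kb\|O_J\|_F^2+\tau_k(Z_J).
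$$

Rearranging gives the last inequality. ∎

## C The Proof of Lemma 4

By Hoeffding's inequality, a Hamming ball of radius $ap/4$ contains at most a fraction $e^{-ap/8}$ of $\{\pm1\}^{a\times p}$. Greedy selection therefore gives at least $e^{ap/8}$ sign matrices, and in particular at least two, with pairwise Hamming distances greater than $ap/4$.

Divide these matrices by $\sqrt p$ to obtain $\mathcal C_{a,p}$. All rows have unit norm. The difference of two distinct members has squared Frobenius norm greater than $a$ and rank at most $a$. Its spectral norm is thus greater than $1$, which proves part 1.

An estimate within error $1/2$ identifies a member uniquely. Let $\Gamma$ denote the message together with the seed, and let $w=|\mathcal C_{a,p_\nu}|$. The binary entropy of $1/3$ is less than $0.92$, so Fano's inequality gives

$$
I(Y_\nu;\Gamma)\ge\log_2w-0.92-\tfrac13\log_2(w-1)\ge0.08\log_2w\ge\frac{ap_\nu}{70}.
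$$

The middle inequality is an equality for $w=2$. For $w\ge3$ it follows from $(\frac23-0.08)\log_23>0.92$.

The $Y_\nu$ are independent of each other and of the seed. Hence

$$
s\ge I\big((Y_\nu)_\nu;\Gamma\big)\ge\sum_\nu I(Y_\nu;\Gamma)\ge\frac a{70}\sum_\nu p_\nu. \qquad ∎
$$
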